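\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}

\title{Gradient Descent on the Knots of a Shallow ReLU Network\\
Learns Every Convex Function at a Nearly Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case learning curve of a
shallow univariate ReLU network that learns by moving its knots. The network has
$m$ neurons of equal weight and is trained on the population square loss, from an
equispaced or random initialization, with a constant step size. We prove that for
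\emph{every} convex target with slopes in the range of the network, the $L^2$
error at time $t$ is $\tilde O(1/t+1/m)$, and that neither term can be improved.
The target need not be smooth, strictly convex, or close to the initial network.
The kernel regime of the same network attains the rate $1/t$ when the curvature
of the target is square integrable, but slows to $t^{-3/4}$ on a single kink.
Adaptive dynamics thus need only an $L^1$ bound on the curvature, provided that it
has one sign, and we show that this proviso is necessary. The proof rests on a
one-sided estimate for the \emph{cross-ratios} of the knots, which limits how long
training can stay near a saddle point.
\end{abstract}

\section{Introduction}

A basic question about neural networks is what they gain by moving their features
during training. For wide shallow networks there are two standard descriptions of
the dynamics. In the kernel regime \cite{jacot,lazy} the features stay in place,
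and the learning curve can be read off from a spectrum. In the mean-field regime
\cite{chizatbach,mei,rotskoff} the neurons travel distances of order one under a
nonlinear transport equation. The second regime is expected to adapt to the
target. However, its loss has many saddle points, and for noiseless training the
general theory does not bound the time spent near them.

Williams, Trager, Silva, Panozzo, Zorin and Bruna \cite{williams} made this
contrast concrete for scalar inputs, where a ReLU network is a linear spline. They
associated kernel dynamics with an $L^2$ norm of the second derivative. They
associated adaptive dynamics with its $L^1$ norm (see also \cite{savarese}) and
with knots that gather at attractors of a velocity field determined by the
residual. They left open the asymptotic control of the residual, and did not
establish an advantage for either regime in one dimension.

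Approximation theory suggests what the advantage should be. Splines with free
knots do under an $L^1$ bound on the curvature what splines with fixed knots do
under an $L^2$ bound \cite{devore}. That statement concerns the best knots. In this
paper we prove its counterpart for the knots found by gradient descent, when the
curvature has one sign. The adaptive network learns an arbitrary convex function
as fast, up to logarithms, as its linearization learns one with square-integrable
curvature.

\subsection{Further related work}

The closest result is due to Chizat, Colombo, Colombo and Fern\'andez-Real
\cite{ccc}, who study Wasserstein gradient flows of the distances $\dot H^{-s}$
and the associated infinite-width ReLU networks. Our model corresponds to $s=2$ in
dimension one. For $s>1$ they prove polynomial rates, which improve with
smoothness, when the initial and target densities are regular, bounded below and
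close to each other. They observe global convergence numerically, but point out
that closeness might be necessary for a clean quantitative result. Lin and
Rigollet \cite{linrigollet} dispense with closeness when the target is the uniform
measure. Rosenzweig, Slep\v{c}ev and Wang \cite{rsw} show that no global
Polyak--{\L}ojasiewicz inequality holds for $s>1$. We know of no earlier rate for
this flow that is uniform over all targets.

Gentile and Welper \cite{gentile} also train only the knots on the population
loss, with random signs and in the kernel scaling. They obtain finite-width rates
for Sobolev targets, and note that linearization cannot capture adaptive splines.
The kernel side of \cite{williams} was developed in \cite{jin}. Outside the kernel
regime, global guarantees are known for structured targets, such as a single
neuron \cite{xudu} or step functions under a separation of time scales
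\cite{marion}. On a finite sample, adaptive dynamics can fail even at infinite
width \cite{boursier}.

Two of our tools are classical. The control of distortion through cross-ratios
and the sign of the Schwarzian derivative comes from one-dimensional dynamics
\cite{singer,demelo}. Lemma~\ref{le:negative} is a good-$\lambda$ inequality in the
manner of Burkholder and Gundy \cite{bg}.

\subsection{Main contributions}

\begin{itemize}
\item We prove that gradient descent on the knots has error $\tilde O(1/t+1/m)$,
uniformly over all targets that the network can represent at infinite width
(Theorem~\ref{thm:main}). We give a matching lower bound
(Proposition~\ref{prop:lower}).
\item We deduce the rate $\tilde O(1/t)$ for the mean-field equation
(Corollary~\ref{cor:mf}). We also deduce a guarantee for a balanced network with
all its weights trained, when the inputs lie in a short interval
(Corollary~\ref{cor:full}).
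\item We show that the two kernel models of this network are polynomially slower
on a kink (Proposition~\ref{prop:kernel}). The comparison is reversed for neurons
and curvature of both signs (Proposition~\ref{prop:signed}). An $L^1$ bound on the
curvature is therefore not enough, by itself, to make adaptive training fast.
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup}

We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and consider the problem
\begin{equation}\label{eq:model}
\min_{\bm b}\ L(\bm b)=\tfrac12\|f^*-f_{\bm b}\|^2,\qquad
f_{\bm b}(x)=\beta+\frac1m\sum_{i=1}^m[x-b_i]_+ ,
\end{equation}
with knots $0<b_1<\dots<b_m<1$. The output bias $\beta$ is kept at its optimal
value, so the \emph{residual} $r=f^*-f_{\bm b}$ has mean zero. The target belongs to
\[
\CC=\{f^*:[0,1]\to\RR \text{ convex and Lipschitz},\ 0\le (f^*)'\le1\},
\]
which is the set of all uniform limits of such networks. The range of slopes is
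only a normalization. More generally, if $g$ is $\Lambda$-Lipschitz and
$g''\ge-\Lambda$, then $(g+\Lambda x+\Lambda x^2/2)/(3\Lambda)\in\CC$. Our results
therefore cover all such $g$ once the network is rescaled and a fixed quadratic is
subtracted from it.

Differentiating \eqref{eq:model} gives $-m\,\partial L/\partial b_i=v(b_i)$, where
$v(x)=\int_0^x r$. Gradient descent with the mean-field normalization is thus
\begin{equation}\label{eq:gd}
b_i(t+\eta)=b_i(t)+\eta\,v_t(b_i(t)),\qquad t\in\eta\NN,
\end{equation}
and gradient flow is $\dot b_i=v_t(b_i)$. Since $|r'|\le1$ and $r$ has mean zero,
$|v'|=|r|\le1/2$. Also $v(0)=v(1)=0$. For $\eta\le1$ the knots therefore keep their
order and remain in $(0,1)$.

\subsection{Reflection and Initialization}\label{sec:reflect}

It is convenient to remove the boundary. We extend $r$ evenly and $v$ oddly, both
with period $2$. We extend the knots to an increasing sequence indexed by $\ZZ$,
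through $b_{1-i}=-b_i$ and $b_{i+2m}=b_i+2$. Let $F=i/m$ on $(b_i,b_{i+1})$, and let
$F^*$ be the odd extension of $(f^*)'$ with $F^*(x+2)=F^*(x)+2$. The condition
$f^*\in\CC$ says exactly that $F^*$ is nondecreasing. On all of $\RR$,
\begin{equation}\label{eq:structure}
v'=r,\qquad r'=F^*-F,\qquad r''=\nu-\mu,
\end{equation}
where $\mu=\frac1m\sum_i\delta_{b_i}$ is the distribution of the knots and
$\nu=(F^*)'\ge0$ is the curvature of the target.

Some condition on the initialization is needed. For example, if $f^*=x^2/2$, then
placing all the knots at $1/2$ gives a critical point at every width. For $A\ge1$,
we call an initialization \emph{$A$-spread} if
\[
b_{i+k}(0)-b_i(0)\ge A^{-1}(k/m)^A\qquad\text{for all } i\in\ZZ,\ 1\le k\le m .
\]
The equispaced knots $b_i=(i-\frac12)/m$ are $1$-spread. Independent uniform knots
are $A$-spread with probability at least $1-C/A$, for an absolute constant $C$
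(Appendix~\ref{app:init}). The knots are not required to fill the interval.

\section{Training Dynamics}

All our upper bounds are expressed through the function
\[
\Phi(s)=\frac{\log^{60}(2+s)}{s}.
\]
We have not optimized the power of the logarithm.

\subsection{Dynamics of the Knots}

The following theorem is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $A\ge1$ there are $C_A,\eta_A>0$ with the following property. Let
$m\ge1$ and $f^*\in\CC$. From any $A$-spread initialization, gradient flow and
gradient descent with step size $\eta\le\eta_A$ satisfy, at all times $t>0$,
\[
\|f_{\bm b(t)}-f^*\|\le C_A\,\Phi\big(\min(t,m)\big).
\]
\end{theorem}

In particular, $\tilde O(1/\epsilon)$ neurons and $\tilde O(1/\epsilon)$ iterations
suffice for error $\epsilon$, that is, for a loss of order $\epsilon^2$. Both
orders are needed (Appendix~\ref{app:lower}).

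\begin{proposition}\label{prop:lower}
There is $c>0$ such that, for all $m\ge1$ and $t\ge1$, gradient flow and gradient
descent with $\eta\le1/2$, started from equispaced knots, satisfy
$\sup_{f^*\in\CC}\|f_{\bm b(t)}-f^*\|\ge c/\min(t,m)$.
\end{proposition}

Theorem~\ref{thm:main} also says where the knots go. The function $r'$ has bounded
variation, so comparing it with a difference quotient of step $a$ gives
$\|r'\|_{L^1(0,1)}\le C(\|r\|/a+a)$. Hence
\[
\|F_t-F^*\|_{L^1(0,1)}\le C\|r_t\|^{1/2}.
\]
The left side is the Wasserstein-1 distance between the distribution of the knots
and the curvature of the target. If the slope of $f^*$ jumps by $\alpha$ at some
point, then a fraction $\alpha-o(1)$ of all the knots gathers there. This is a
quantitative form, for the population loss, of the accumulation of knots described
in \cite{williams}.

The constants do not depend on the width, so the theorem passes to the limit.

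\begin{corollary}\label{cor:mf}
Let $\mu_0$ be a probability measure on $[0,1]$ with a H\"older continuous
distribution function. For every $f^*\in\CC$, the solution of the mean-field
equation $\partial_t\mu_t+\partial_x(v_t\mu_t)=0$ satisfies $\|r_t\|\le C\,\Phi(t)$,
where $C$ depends only on the H\"older exponent and constant.
\end{corollary}

By \eqref{eq:structure}, $\|r\|$ is a multiple of $\|\mu-\nu\|_{\dot H^{-2}}$ on the
circle. Corollary~\ref{cor:mf} thus gives a global rate for the flow of \cite{ccc}
with $d=1$, $s=2$ and even data. The target measure may have atoms, gaps or a
Cantor part.

\paragraph{Cross-ratios.}
Since there are critical points that are not minimizers, no inequality bounding the
loss by its gradient can hold everywhere. We need a property that trajectories have
and those critical points lack. It comes from the following lemma, in which
brackets denote divided differences.

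\begin{lemma}\label{le:cross}
For all $x_1<x_2<x_3<x_4$,
\[
v[x_1,x_2]+v[x_3,x_4]-v[x_1,x_3]-v[x_2,x_4]\ \ge\ -\tfrac12(x_3-x_2)\,\mu\big((x_1,x_4)\big).
\]
\end{lemma}

\begin{proof}
The left side equals
\[
(x_3-x_2)\big(v[x_2,x_3,x_4]-v[x_1,x_2,x_3]\big)=(x_3-x_2)(x_4-x_1)\,v[x_1,x_2,x_3,x_4].
\]
By the Peano formula \cite{deboor},
$(x_4-x_1)\,v[x_1,x_2,x_3,x_4]=\frac12\int N\dd(\nu-\mu)$. Here $N$ is the quadratic
B-spline with these nodes, which satisfies $0\le N\le1$ and vanishes outside
$(x_1,x_4)$. The claim follows from $\nu\ge0$.
\end{proof}

If the four points follow the flow, the left side is the logarithmic derivative of
their cross-ratio
\begin{equation}\label{eq:chi}
\chi=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)} .
\end{equation}
The right side does not involve the target. So, whatever the target, a tight
cluster of knots can form next to a wide gap only slowly.

This leads to the following plan. A positive bump of the residual must contain
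knots, because $r''\ge-\mu$, and it pushes them apart, because $v'=r>0$. If such a
bump persists while the loss barely decreases, then those knots must have been
exponentially close together, next to a wide gap. Lemma~\ref{le:cross}, combined
with the error bound at earlier times, shows that there was not enough time to
compress them so much. The negative part of the residual is then controlled by the
positive part.

\subsection{Dynamics in the Full Parameters}

Consider the network $\beta+\frac1m\sum_i c_i[a_ix-b_i]_+$ of \cite{williams}, with an
optimal output bias, and train all of $\bm z=(\bm a,\bm b,\bm c)$ by
$\dot{\bm z}=-m\nabla L$. When the inputs are uniform on $[0,\kappa]$, the slopes change
more slowly than the knots by a factor $\kappa^2$. Problem \eqref{eq:model} is
therefore the small-scale limit of the full problem.

A direct comparison of trajectories would require $\kappa$ to be exponentially small
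in $t$. We can do better using the invariants $\delta_i=c_i^2-a_i^2-b_i^2$ of
\cite{williams}. When these vanish, all the knots follow one common vector field,
and the proof of Theorem~\ref{thm:main} applies to the full network
(Appendix~\ref{app:full}).

\begin{corollary}\label{cor:full}
Let the inputs be uniform on $[0,\kappa]$, with $\kappa\le1$, and let the target be
$\kappa f^*(x/\kappa)$, with $f^*\in\CC$. Initialize with $a_i=1$, $c_i>0$, $\delta_i=0$
and $(b_i/\kappa)_i$ $A$-spread. Then the root mean square error of gradient flow at
time $t$, divided by $\kappa$, is at most $C_A\,\Phi(\min(t,m,\kappa^{-2/3}))$.
\end{corollary}

\subsection{Kernel Dynamics}

At infinite width and uniform initialization, the network has two natural linear
models. The \emph{tangent} model linearizes \eqref{eq:model} in the knots. The
\emph{random-feature} model, which underlies the cubic splines of \cite{williams},
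freezes the knots. It trains $c\in L^2(0,1)$ in $\beta+\int_0^1c(b)[x-b]_+\dd b$,
starting from $c=1$.

\begin{proposition}\label{prop:kernel}
Under gradient flow, the tangent model has error $O(1/t)$ if $\nu$ has a
square-integrable density, and error $\Theta(t^{-3/4})$ for $f^*=[x-\frac12]_+$. For the
latter target, the error of the random-feature model is not $O(t^{-a})$ for any
$a>3/8$.
\end{proposition}

One might hope to extend Theorem~\ref{thm:main} to all targets with
$\int|(f^*)''|\le1$ by adding negative neurons. This is impossible.

\begin{proposition}\label{prop:signed}
Train the knots of $\beta+\frac1m\sum_i([x-b_i]_+-[x-b_i']_+)$ by gradient flow, from
$b_i=b_i'=(i-\frac12)/m$, with $m\ge16$. For each $t\ge1$ there is a target, supported in
$(0,1)$ and with $\int|(f^*)''|=1$, whose error at time $t$ is at least $c/\sqrt t$. Here
$c>0$ is an absolute constant. The tangent model of this network has error
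$O(t^{-3/4})$ uniformly over such targets.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:lower}. The target in the second
one is a narrow spike. It needs a fixed fraction of the neurons, but it contributes
too little to the loss to attract them. Curvature of one sign cannot cancel in
this way.

\section{Concluding Remarks}

For convex targets, moving the knots gives a learning curve that is essentially
independent of smoothness. Saddle points cost at most a logarithmic factor in the
worst case. For general targets of bounded curvature, moving the knots can be slower
than the kernel regime. In this model, the benefit of adaptive training thus depends
on the sign of the curvature as well as on its size.

Our analysis has three main limitations. Lemma~\ref{le:cross} uses the uniform input
distribution, since other densities add terms without a sign to $v'''$. Training the
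slopes on an interval of unit length adds similar terms, which is why
Corollary~\ref{cor:full} needs a short interval. Finally, we work with the population
loss. On a finite sample, the attractors of \cite{williams} can merge knots in finite
time, and we do not know how many samples are needed to preserve the rate.

\newpage
\appendix
{\Large\bf Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

With a view to Corollary~\ref{cor:full}, we allow a small perturbation of \eqref{eq:gd}:
\begin{equation}\label{eq:pert}
b_i(t+\eta)=b_i(t)+\eta V_t(b_i(t)),\qquad V_t=v_t+\xi_t .
\end{equation}
Each $\xi_t$ is $\zeta$-Lipschitz, with $\zeta\le1/4$. It vanishes at $0$ and $1$ and is
extended like $v_t$. We take $\eta\le1/2$, so that $|\eta V_t'|\le1/2$ and the order of
the knots is preserved.

\begin{theorem}\label{thm:pert}
For every $A$ there are $\Gamma,\eta_A>0$ such that the following holds for
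\eqref{eq:pert}, whenever $f^*\in\CC$, $\eta\le\eta_A$ and the initialization is
$A$-spread:
\[
\|r_t\|\le\Gamma\,\frac{\log^{60}t}{t}\qquad\text{for all } t\in\eta\NN
\text{ with } 2\le t\le\min(m,\zeta^{-1/2}).
\]
\end{theorem}

Theorem~\ref{thm:main} is the case $\zeta=0$. For bounded $\min(t,m)$ we use
$\|r\|\le1/2$, and for $t>m$ we use the monotonicity of the loss, given by
\eqref{eq:descent} below. The statement for the flow follows by letting $\eta\to0$,
since the velocities are Lipschitz functions of $\bm b$.

\paragraph{Conventions.}
In this appendix, times lie in $\eta\NN$. A time integral $\int_a^b$ means
$\eta\sum_{a\le t<b}$, and $\dot b_i(t)=V_t(b_i(t))$. The \emph{mass} of a set of knots is
its $\mu$-measure. Positive constants $c,C$ depend only on $A$, and in particular not on
$\Gamma$.

We write $\MM$ for the uncentered Hardy--Littlewood maximal operator on $\RR$. For
periodic functions and measures, with norms and level sets taken over one period, it
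is bounded on $L^2$ and of weak type $(1,1)$. The \emph{dissipation} is
$D=\int_0^1v^2\dd\mu$.

\subsection{The Negative Part of the Residual}

\begin{lemma}\label{le:negative}
For every configuration of knots, $\|r_-\|^2\le C\|r_+\|^2+CD^{2/3}$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and let $c_0=1/336$. Let $I$ be a component of $\{r<-\lambda/2\}$, of length
$\ell$. Suppose that $|I\cap\{r<-\lambda\}|>\ell/8$, and let $x\in I$ satisfy
$\MM r_+(x)\le c_0\lambda$. We claim that $\MM(v^2\mu)(x)\ge c\lambda^3$.

Let $y_-$ and $y_+$ be the infimum and supremum of $I\cap\{r<-\lambda\}$, and let $J$ be
$I$ enlarged by $10\ell$ on each side. Between $y_+$ and the right end of $I$, the
residual rises by $\lambda/2$. Some $y$ in that range therefore has $r(y)\ge-\lambda$ and
$r'(y)\ge\lambda/(2\ell)$. If $\mu([y,y+10\ell])<\lambda/(4\ell)$, then $r''\ge-\mu$ gives
$r'\ge\lambda/(4\ell)$ on this interval. Then $r\ge\lambda$ on $[y+8\ell,y+10\ell]$, which
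contradicts the choice of $x$. Hence $J\cap[y_+,\infty)$ has mass at least
$\lambda/(4\ell)$. The same holds for $J\cap(-\infty,y_-]$.

For $a,a'\in J$ with $a\le y_-$ and $a'\ge y_+$,
\[
v(a')-v(a)=\int_a^{a'}r\le-\lambda\ell/8+21c_0\lambda\ell=-\lambda\ell/16 .
\]
So $|v|\ge\lambda\ell/32$ throughout one of these two parts of $J$. This gives
$\int_Jv^2\dd\mu\ge c\lambda^3\ell$, and proves the claim.

Summing over components and using the weak-type bound, we obtain
\[
|\{r<-\lambda\}|\le\tfrac18|\{r<-\lambda/2\}|+|\{\MM r_+>c_0\lambda\}|+\min(2,CD/\lambda^3).
\]
Multiplying by $2\lambda$ and integrating gives
$\|r_-\|^2\le\frac12\|r_-\|^2+C\|r_+\|^2+CD^{2/3}$.
\end{proof}

\subsection{Reduction to the Positive Part}

Along the segment from $\bm b(t)$ to $\bm b(t+\eta)$, let each knot move with constant
velocity $V_i=\dot b_i(t)$. The second derivative of $L$ is then
$\|\dot r\|^2-\frac1m\sum_ir(b_i)V_i^2$. The function $\dot r$ has mean zero and oscillation
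at most $\frac1m\sum_i|V_i|$, so this second derivative is at most $\frac1m\sum_iV_i^2$.
Since $2vV-V^2=v^2-\xi^2$, Taylor's formula gives
\begin{equation}\label{eq:descent}
\|r_{t+\eta}\|^2\le\|r_t\|^2-\eta D_t+\eta\zeta^2 .
\end{equation}

Let $\Gamma$ be large, and suppose that $T$ is the first time at which the bound of
Theorem~\ref{thm:pert} fails. Thus $T\le m$, $\zeta\le T^{-2}$ and
\[
\|r_T\|>\epsilon:=\Gamma\,\frac{\log^{60}T}{T}.
\]
Since $\epsilon<1/2$, the time $T$ is large when $\Gamma$ is large. The bound holds before
$T$, so
\begin{equation}\label{eq:past}
\|r_s\|\le\frac{C\epsilon T}{1+s}\qquad(0\le s<T).
\end{equation}
Because $r$ is $1$-Lipschitz, $\|r\|_\infty^2\le C\|r\|^{4/3}$. The bound before $T$ then shows
that $\int_0^T\|r_s\|_\infty^2\dd s$ is at most a constant depending only on $\Gamma$. We choose
$\eta_A$ after $\Gamma$, so that
\begin{equation}\label{eq:step}
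\eta\int_0^T\|r_s\|_\infty^2\dd s\le1 .
\end{equation}

By \eqref{eq:descent} and \eqref{eq:past}, $\int_{T/2}^TD_t\dd t\le C\epsilon^2$. The weak-type
maximal inequality for sequences then provides $t_0\in[T/2,3T/4]$ with
\begin{equation}\label{eq:goodtime}
\frac1\tau\int_{t_0}^{t_0+\tau}D_t\dd t\le\frac{C\epsilon^2}{T}
\qquad\text{for all }\eta\le\tau\le T/4 .
\end{equation}
In particular, $D_{t_0}\le C\epsilon^2/T$. The main estimate is the following.

\begin{proposition}\label{prop:positive}
If $\Gamma$ is large enough, then for every $\lambda\ge\lambda_0:=\epsilon/\sqrt\Gamma$,
\[
|\{r_{t_0}>2\lambda\}|\le C\,\frac{\epsilon^2}{\lambda^2}\,(\lambda T)^{-1/40}.
\]
\end{proposition}

Assume this for the moment. Since $\lambda_0T\ge\sqrt\Gamma$, integration over $\lambda$ gives
\[
\|(r_{t_0})_+\|^2\le4\lambda_0^2+C\epsilon^2(\lambda_0T)^{-1/40}\le C\epsilon^2\Gamma^{-1/80}.
\]
Moreover, $D_{t_0}^{2/3}\le C\epsilon^2(\epsilon T)^{-2/3}\le C\epsilon^2\Gamma^{-2/3}$.
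Lemma~\ref{le:negative} and \eqref{eq:descent} now yield
\[
\|r_T\|^2\le\|r_{t_0}\|^2+T^{-3}\le C\epsilon^2\Gamma^{-1/80}.
\]
For large $\Gamma$ this contradicts $\|r_T\|>\epsilon$. It remains to prove
Proposition~\ref{prop:positive}.

\subsection{A Distortion Bound}

We group the gaps between knots into blocks of $n=\lceil m/T\rceil$, and put
$h=n/m\in[1/T,2/T]$. For any fixed index $i_0$, let $y_k(s)=b_{i_0+kn}(s)$. The $k$th
\emph{block} is $[y_k,y_{k+1}]$, and $u_k$ is the logarithm of its length at time $t_0$.

\begin{lemma}\label{le:distortion}
If $j<k$ and $(k-j)h\le2$, then
\[
|u_j-u_k|\le C\big(1+\sqrt{S_{jk}}\big)\log T,\qquad\text{where}\quad
S_{jk}=(k-j)\,h\int_0^{t_0}\big(y_{k+1}(s)-y_j(s)\big)\dd s .
\]
\end{lemma}

\begin{proof}
One step of \eqref{eq:pert} changes the logarithm of the distance between two knots
$x,y$ by
\[
\log(1+\eta V_s[x,y])=\eta\,v_s[x,y]+O(\eta^2\|r_s\|_\infty^2+\eta\zeta).
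\]
By \eqref{eq:step}, the error terms sum to $O(1)$ over $s<t_0$.

Let $\chi$ be the cross-ratio \eqref{eq:chi} of $y_{j-1},y_j,y_k,y_{k+1}$. These points span
at most two periods and the initialization is $A$-spread, so $\chi(0)\ge T^{-C}$.
Lemma~\ref{le:cross} gives $\log\chi(t_0)\ge-C\log T-CS_{jk}$. On the other hand,
\[
\chi(t_0)\le\frac{y_{k+1}(t_0)-y_k(t_0)}{y_{k+1}(t_0)-y_j(t_0)}\le e^{u_k-u_j}.
\]
The symmetric argument for $y_j,y_{j+1},y_{k+1},y_{k+2}$ bounds $u_k-u_j$ from above.
Therefore
\begin{equation}\label{eq:link}
|u_j-u_k|\le C\log T+CS_{jk}.
\end{equation}

Now put $N=\lceil\sqrt{S_{jk}}\rceil$. Split $[j,k]$ into at most $N$ consecutive integer
intervals, each of length at most $(k-j)/N+1$, and apply \eqref{eq:link} to each. Every
block is counted at most twice, so
\[
|u_j-u_k|\le CN\log T+C\Big(\frac{k-j}N+1\Big)h\int_0^{t_0}(y_{k+1}-y_j)\dd s
\le CN\log T+\frac{CS_{jk}}N+ChT .
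\]
Since $hT\le2$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:positive}}

We may assume $\lambda\le1/4$, since otherwise the set is empty. Put
\[
R=\lambda T\ge\sqrt\Gamma\,\log^{60}T,\qquad B=R^{1/40}.
\]
Choose $\tau\in\eta\NN$ so that $K:=\lambda\tau$ lies in $[R^{9/20},2R^{9/20}]$. Then
$\tau\le T/4$. We also set
\[
\sigma=BK/R\le2R^{-21/40},\qquad\theta=\sigma K\le4R^{-3/40}.
\]
We write $o(1)$ for quantities that tend to zero uniformly as $\Gamma\to\infty$. Since
$\log T\le R^{1/60}$,
\begin{equation}\label{eq:small}
\sigma,\quad\theta,\quad B\sqrt\theta,\quad\sqrt\theta\,\log T\quad\text{are all }o(1).
\end{equation}

To each knot we attach its dissipation after $t_0$, and the error on the adjacent gap
before $t_0$:
\begin{align*}
e_i&=\frac Tm\Big(\dot b_i(t_0)^2+\frac1\tau\int_{t_0}^{t_0+\tau}\dot b_i^2\dd t\Big),\\
\omega_i&=T^{-5/2}\int_0^{t_0}(1+s)^{3/2}\int_{b_i(s)}^{b_{i+1}(s)}(r_s-r_{t_0})^2\dd x\dd s .
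\end{align*}
By \eqref{eq:past} and \eqref{eq:goodtime}, the periodic measure
\[
\Omega=r_{t_0}^2\dd x+\sum_{i\in\ZZ}(e_i+\omega_i)\,\delta_{b_i(t_0)}
\]
has total mass at most $C\epsilon^2$ per period. Hence
$|\{\MM\Omega>B\lambda^2\}|\le C\epsilon^2/(B\lambda^2)$. It suffices to show that no point $x_0$
satisfies both
\begin{equation}\label{eq:x0}
r_{t_0}(x_0)>2\lambda\qquad\text{and}\qquad\MM\Omega(x_0)\le B\lambda^2 .
\end{equation}
Suppose that $x_0$ does. Let $I$ be the component of $\{r_{t_0}>\lambda\}$ containing $x_0$.
Its length $\ell$ satisfies $2\lambda\le\ell<2$.

\paragraph{Change of units.}
We measure lengths in units of $\ell$, residuals in units of $\lambda$, and time in units of
$1/\lambda$. Masses and slopes are measured in units of $\lambda/\ell$, and velocities in units of
$\lambda\ell$. We translate so that $I=(0,1)$ and $t_0$ becomes time $0$.

The relations \eqref{eq:structure} and \eqref{eq:pert} are unchanged, and the step size
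becomes $\lambda\eta\le1$. The perturbation satisfies $|\xi|,|\xi'|\le R^{-2}$. Each knot has mass
$w=\ell/(\lambda m)\le2/R$, and each block has mass $nw\le4/R$. Define
\[
E_i=K\,\dot b_i(0)^2+\int_0^K\dot b_i^2\dd t,\qquad
\Delta_i=\max_{0\le t\le K}|b_i(t)-b_i(0)|\le\sqrt{KE_i}.
\]
By \eqref{eq:x0}, every interval $J\supset I$ satisfies
\begin{equation}\label{eq:budget}
\int_Jr_0^2\le B|J|,\qquad
\sum_{b_i(0)\in J}wE_i\le\sigma|J|,\qquad
\sum_{b_i(0)\in J}w\Delta_i^2\le\theta|J| .
\end{equation}

\paragraph{Step 1: the bump contains knots, but one side is almost empty.}
We have $r_0(0)=r_0(1)=1$ and $r_0(x_0)>2$. The slope of $r_0$ therefore drops by at least
$1/x_0+1/(1-x_0)\ge4$ within $I$, and so
\[
\mu_0(I)\ge4 .
\]
Let $z$ minimize $|v_0|$ on $[0,1]$. Since $v_0'\ge1$ there, $|v_0(x)|\ge|x-z|$ on $I$. After
a reflection of the line, which preserves \eqref{eq:structure}, \eqref{eq:pert} and
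\eqref{eq:budget}, we may assume $z\ge1/2$. Every knot in $(0,3/8]$ then has
$|\dot b_i(0)|\ge1/9$, and \eqref{eq:budget} gives
\begin{equation}\label{eq:empty}
\mu_0\big((0,3/8]\big)\le C\sigma .
\end{equation}

Relabel the knots so that $b_0(0)\le0<b_1(0)$. Subtract a common constant from $F^*$ and
all the $F_t$, so that $F_t=iw$ on $(b_i(t),b_{i+1}(t))$. Just to the right of $0$ we have
$F_0=0$ and $r_0>r_0(0)$. As $F^*$ is nondecreasing, this forces $F^*\ge0$ on $(0,\infty)$.
Consequently, for every $t$ and every $q\ge1$,
\begin{equation}\label{eq:slope}
r_t'\ge-qw\qquad\text{on }(0,b_q(t)).
\end{equation}

\paragraph{Step 2: the bump persists.}
The knots determine $r_t$ locally only up to an additive constant. We control this
constant by means of two slow knots, $b_p$ and $b_q$.

The knots with $1/64\le iw\le1/32$ have mass at least $1/128$, and by Step 1 they start in
$(3/8,1)$. By \eqref{eq:budget}, one of them, $b_q$, has $E_q\le C\sigma$.

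To choose $p$, let $U_0=[-1,0]$ and $U_j=[-2^j,-2^{j-1})$ for $j\ge1$. Let $j_*$ be the first
index with $\mu_0(U_{j_*})\ge2^{-j_*}$, and put $\Lambda=2^{j_*}$. A period has length $2/\ell$ and
mass $2\ell/\lambda\ge4$, so $\Lambda\le8/\ell$. It follows that $j_*\le C\log T$ and
$w\Lambda\le8/R\le1$. Take the rightmost knots of $U_{j_*}$, with total mass between $1/\Lambda$ and
$2/\Lambda$. By \eqref{eq:budget} with $J=[-\Lambda,1]$, one of them, $b_p$, has
$E_p\le2\sigma\Lambda^2$.

Thus $\Delta_q\le C\sqrt\theta$ and $\Delta_p\le C\Lambda\sqrt\theta$. For all $0\le t\le K$, the interval
$J_t=[b_p(t),b_q(t)]$ satisfies
\[
[\tfrac18,\tfrac5{16}]\subset J_t\subset[-2\Lambda,2],\qquad|J_t|\ge\Lambda/4 .
\]
At time $0$, the knots with $p\le i\le q$ have mass at most $2^{1-j}$ in each $U_j$, and at
most $1/32$ in $I$. Applying Cauchy--Schwarz and \eqref{eq:budget} to each of these sets
gives
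\begin{equation}\label{eq:between}
\sum_{p\le i\le q}w\Delta_i\le C\sqrt\theta\,\log T .
\end{equation}

Fix $t$ and let $g=r_t-r_0$. We first estimate the integral of $g$ over $J_t$. By
\eqref{eq:structure},
\[
\int_{J_t}r_t=\dot b_q(t)-\dot b_p(t)+O(R^{-2}).
\]
At $t=0$ this quantity is $o(1)\Lambda$, by the bounds on $E_p$ and $E_q$. The symmetric
difference of $J_t$ and $J_0$ has measure at most $C\Lambda\sqrt\theta$. By \eqref{eq:budget}, the
integral of $|r_0|$ over it is at most $C\Lambda(B\sqrt\theta)^{1/2}$. Hence
\begin{equation}\label{eq:mean}
\Big|\int_{J_t}g\Big|\le|\dot b_q(t)|+|\dot b_p(t)|+o(1)\Lambda .
\end{equation}

Next we compare this integral with $g(1/8)$. We have
\[
\Big|\int_{J_t}\big(g-g(\tfrac18)\big)\Big|\le\int_{J_t}|g'|\,\varphi,\qquad
\varphi(x)=\begin{cases}x-b_p(t),&x<1/8,\\ b_q(t)-x,&x>1/8.\end{cases}
\]
Here $|g'(x)|=|F_0(x)-F_t(x)|$ is at most $w$ times the number of $i$ for which $x$ lies
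between $b_i(0)$ and $b_i(t)$. An index $i\in[p,q]$ contributes at most $C\Lambda w\Delta_i$. An
index $i>q$ has $b_i(0)>1/8$ and $b_i(t)>b_q(t)$. It contributes only if $b_i(0)\in J_t$, and
in that case $\varphi\le\Delta_i$ on the relevant segment. Its contribution is therefore at most
$w\Delta_i^2$. The same holds for $i<p$. By \eqref{eq:budget} and \eqref{eq:between}, the total is
at most $C\Lambda(\sqrt\theta\log T+\theta)=o(1)\Lambda$.

Together with \eqref{eq:mean}, this gives $|g(1/8)|\le\psi(t)+o(1)$, where
\[
\psi(t)=4|\dot b_q(t)|+4|\dot b_p(t)|/\Lambda,\qquad\int_0^K\psi^2\dd t\le C\sigma .
\]
Now $r_0(1/8)>1$, and by \eqref{eq:slope} the function $r_t$ decreases by at most $1/16$
between $1/8$ and $b_q(t)$. Since $V_t'=r_t+o(1)$, we conclude that
\begin{equation}\label{eq:repel}
V_t'\ge\tfrac34-\psi(t)\qquad\text{on }[\tfrac18,b_q(t)],\quad0\le t\le K .
\end{equation}

\paragraph{Step 3: some block is exponentially short.}
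Suppose that $1\le i\le q$ and $b_i(0)>3/8$, and that $b_i(t)<1/8$ for some $t\le K$. We claim
that $E_i\ge c$.

This is clear if the knot makes a step of length at least $1/16$, because the step size
is at most $1$. Otherwise, its steps that start in $[1/8,1/4]$ have total length at least
$1/16$. If $\psi(t)\le1/64$ at such a step, then \eqref{eq:repel} gives
\[
\dot b_i\le\dot b_q-\tfrac1{16}\big(\tfrac34-\tfrac1{64}\big)\le-\tfrac1{64}.
\]
So at every such step, $|\dot b_i|\le64(\dot b_i^2+\psi|\dot b_i|)$. Summing over these steps gives
$1/16\le64(E_i+\sqrt{C\sigma E_i})$, which proves the claim.

By \eqref{eq:budget} and \eqref{eq:empty}, the knots with $1\le i\le q$ that ever go below $1/8$
have mass at most $C_1\sigma$, for a constant $C_1$. The order of the knots is preserved.
Hence every knot with $C_1\sigma<iw\le qw$ stays in $[1/8,b_q(t)]$ for $0\le t\le K$.

Form the blocks with $i_0=0$, and let $k\ge1$ be the least integer with $knw>C_1\sigma$. Since
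$nw\le4/R\le\sigma$, we have $(k+1)nw\le C\sigma<qw$. Block $k$ therefore stays in
$[1/8,b_q(t)]$.

At each step, the length of this block is multiplied by $1+x$, where $x$ is the step size
times the mean of $V_t'$ over the block. We have $|x|\le1/2$, and so
$\log(1+x)\ge\min(x/2,2x)$. By \eqref{eq:repel}, the logarithm of the length grows by at least
\[
\int_0^K\big(\tfrac38-2\psi\big)\dd t\ge\tfrac38K-C\sqrt\theta\ge K/4 .
\]
The final length is at most $2$, so the length at time $0$ is at most $2e^{-K/4}$.

On the other hand, the blocks $0,\dots,k-1$ cover $[0,1/8]$ at time $0$. Also $k\le2T$, since
the knots $b_1,\dots,b_{kn}$ lie within one period. One of these blocks, say block $j$,
has length at least $1/(16T)$. Therefore
\begin{equation}\label{eq:big}
u_j-u_k\ge K/4-C\log T .
\end{equation}

\paragraph{Step 4: there was no time to compress it.}
Let $d\le k$ be a power of two, and put $H=dnw\le C\sigma$. In this step, $s\in[0,t_0)$ denotes an
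earlier time on the \emph{original} clock. A superscript $s$ refers to that time, and all
other quantities remain in the new units. Set
\[
P^s=[y_d^s,\,y_{2d+1}^s],\qquad W^s=\int_{P^s}(r^s-r_0)^2 .
\]
On $P^s$ we have $H\le F^s\le3H$. By Step 1, $F_0\le0$ to the left of $I$ and $F_0\ge4$ to its
right. Hence $(r^s-r_0)'=F_0-F^s$ is at most $-H$ on $P^s\cap(-\infty,0)$, and at least $H$ on
$P^s\cap(1,\infty)$. If a function has derivative at least $H$ on an interval of length $a$,
then the integral of its square there is at least $H^2a^3/12$. It follows that
\[
|P^s|\le1+C\,(W^s/H^2)^{1/3}.
\]

The knots from $y_d$ to $y_{2d+1}$ all lie in $I$ at the original time $t_0$. By
\eqref{eq:x0} and the definition of $\omega_i$, we thus have
$\int_0^{t_0}(1+s)^{3/2}W^s\dd s\le BT^{5/2}$. H\"older's inequality gives
\[
\int_0^{t_0}(W^s)^{1/3}\dd s\le(BT^{5/2})^{1/3}\Big(\int_0^{T}(1+s)^{-3/4}\dd s\Big)^{2/3}\le CB^{1/3}T .
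\]
Since $\sigma B\le2R^{-1/2}$, the quantity in Lemma~\ref{le:distortion} satisfies
\[
S_{d,2d}=\lambda H\int_0^{t_0}|P^s|\dd s\le CR\big(H+(HB)^{1/3}\big)\le CR\,(\sigma B)^{1/3}\le CR^{5/6}.
\]
The same bound holds for any pair of indices in $[d,2d]$, and $S_{0,1}\le ChT\le C$.

The range $[0,k]$ is covered by $[0,1]$ and $O(\log T)$ intervals $[d,2d]$. Applying
Lemma~\ref{le:distortion} in each of them gives
\[
|u_j-u_k|\le CR^{5/12}\log^2T .
\]
Combined with \eqref{eq:big} and $K\ge R^{9/20}$, this yields $R^{1/30}\le C\log^2T$, that is,
$R\le C\log^{60}T$. For large $\Gamma$ this contradicts $R\ge\sqrt\Gamma\log^{60}T$. Hence
\eqref{eq:x0} is impossible. This proves Proposition~\ref{prop:positive}, and with it
Theorems~\ref{thm:pert} and~\ref{thm:main}. \hfill$\square$

\section{Initialization, Mean-Field Limit and Full Parameters}

\subsection{Random Initialization}\label{app:init}

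Any $k\le m$ consecutive gaps of the extended sequence contain a copy of
$\lceil k/2\rceil$ consecutive spacings of $0<b_1<\dots<b_m<1$. For uniform knots, a given run
of $j$ spacings is shorter than $y$ with probability at most
$\binom mjy^j\le(emy/j)^j$. Take $y=4A^{-1}(j/m)^2$, which makes this at most
$(j/m)(4e/A)^j$. There are at most $2m$ runs for each $j$. For large $A$, the total failure
probability is thus at most $2\sum_jj(4e/A)^j\le C/A$. Outside this event,
$b_{i+k}-b_i\ge A^{-1}(k/m)^2$ for all $i$ and all $k\le m$.

\subsection{Proof of Corollary \ref{cor:mf}}

Place $b_i(0)$ at the $(i-\frac12)/m$ quantile of $\mu_0$. By H\"older continuity, these knots
are $A$-spread with $A$ independent of $m$. The velocity has the form
$v(x)=v^*(x)+\int G(x,y)\dd\mu(y)$, with $v^*$ and $G$ Lipschitz. Gronwall's inequality along
characteristics then shows that the $m$-knot flow converges to $\mu_t$ in the
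Wasserstein-1 distance, for each fixed $t$. The residuals converge uniformly, so we may
let $m\to\infty$ in Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:full}}\label{app:full}

Let $x_i=b_i/(\kappa a_i)$ be the rescaled knots, and let $\rho(x)$ be the residual at $\kappa x$
divided by $\kappa$. The flow reads
\[
\dot a_i=\kappa^2c_i\int_{x_i}^1x\rho\dd x,\qquad
\dot b_i=-\kappa c_i\int_{x_i}^1\rho\dd x,\qquad
\dot c_i=\kappa^2a_i\int_{x_i}^1(x-x_i)\rho\dd x .
\]
It preserves $\delta_i=0$, so $c_i/a_i=\sqrt{1+\kappa^2x_i^2}$. Therefore $\dot x_i=V_t(x_i)$, where
\[
V_t(y)=-\sqrt{1+\kappa^2y^2}\int_y^1(1+\kappa^2xy)\,\rho_t(x)\dd x .
\]
This field vanishes at $0$ and $1$, so the knots remain in $(0,1)$.

The loss decreases, so $\|\rho_t\|\le C$. The logarithmic derivatives of $a_i$ and $c_i$ are thus
$O(\kappa^2)$. For $t\le\kappa^{-2}$ it follows that $|a_ic_i-1|\le C\kappa^2(1+t)$. Let $r_t$ and $v_t$ be
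the residual and velocity of the network \eqref{eq:model} with knots $x_i(t)$. Then
$\|\rho_t-r_t\|_\infty$ and the Lipschitz constant of $\xi_t=V_t-v_t$ are both at most
$C\kappa^2(1+t)$.

Let $T_*=c\kappa^{-2/3}$ with $c$ small. If $T_*<2$ there is nothing to prove. Otherwise, both
quantities are at most $T_*^{-2}$ for $t\le T_*$. We apply Theorem~\ref{thm:pert} with these
functions $\xi_t$ and let $\eta\to0$. This gives $\|\rho_t\|\le C_A\Phi(t)$ for $t\le\min(m,T_*)$. For
later times we use the monotonicity of the loss. \hfill$\square$

\section{Lower Bounds and Kernel Rates}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:lower}}

For $f^*=x/(2m)$ and any knots, $r'=1/(2m)$ to the left of $b_1$ and $r'\le-1/(2m)$ to its
right. One of these two intervals has length at least $1/2$, so $\|r\|\ge c/m$.

Next let $k=\lceil C_0\sqrt t\,\rceil$, with $C_0$ large. If $k>m$, then $1/t\le C/m$ and we are done.
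Otherwise take $(f^*)'=x+\sin(\pi kx)/(\pi k)$, for which $\|r_0\|\le C/k^2$. By \eqref{eq:descent}
and Cauchy--Schwarz,
\[
\frac1m\sum_i|b_i(t)-b_i(0)|^2\le t\,\|r_0\|^2 .
\]
Since $\sum_i\cos(\pi kb_i(0))=0$, we obtain
$|\frac1m\sum_i\cos(\pi kb_i(t))|\le C\sqrt t/k\le1/4$. Two integrations by parts give
\[
(\pi k)^2\Big|\int_0^1r_t(x)\cos(\pi kx)\dd x\Big|=\Big|\frac12-\frac1m\sum_i\cos(\pi kb_i(t))\Big|\ge\frac14 .
\]
Hence $\|r_t\|\ge c/t$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:kernel}}

The mean-field equation gives $\partial_tr'=v\mu$. The tangent model freezes $\mu$ at Lebesgue
measure, so that $\partial_tr'=v$. The $k$th coefficient of $r$ in the basis $\sqrt2\cos(\pi kx)$
therefore decays at rate $(\pi k)^{-2}$, and
\[
\|r_t\|^2=\sum_{k\ge1}\frac{\alpha_k^2}{(\pi k)^4}\,e^{-2t/(\pi k)^2},
\]
where the $\alpha_k$ are the cosine coefficients of $\nu$. If $\sum_k\alpha_k^2<\infty$, the sum is
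$O(t^{-2})$. For the kink, $\alpha_k=\sqrt2\cos(\pi k/2)$ and the sum is $\Theta(t^{-3/2})$.

For the random-feature model, suppose that $\|r_t\|=O(t^{-a})$. We may assume $a<1/2$.
Gradient flow satisfies $\|c_{2s}-c_s\|^2\le s\|r_s\|^2$, so $\|c_t\|=O(t^{1/2-a})$. We test
$r_t''=\delta_{1/2}-c_t$ against a smooth bump of height $1$ and width $\ell$, centered at $1/2$.
This gives
\[
1\le C\ell^{1/2}\|c_t\|+C\ell^{-3/2}\|r_t\| .
\]
Choosing $\ell$ to be a small multiple of $(1+\|c_t\|)^{-2}$ yields
$\|r_t\|\ge c(1+\|c_t\|)^{-3}$. Hence $a\le3(\frac12-a)$, that is, $a\le3/8$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:signed}}

Fix a small $\gamma>0$. Put $\ell=\gamma t^{-1/3}$ and $f^*=\frac14[\ell-|x-\frac12|]_+$. Then
$\|r_0\|^2\le\ell^3$. The squared displacements of the knots, each weighted by $1/m$, therefore
sum to at most $t\ell^3=\gamma^3$.

A knot that lies within $\ell$ of $1/2$ at time $t$ either started within $2\gamma$ of $1/2$ or
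moved by at least $\gamma$. Such knots have mass at most $9\gamma+2/m$, which is at most $1/4$ for
$\gamma=1/72$. The measure $(f^*)''$ has an atom of weight $-1/2$ at $1/2$. Testing $r_t''$ against a
smooth bump of height $1$, centered at $1/2$ and supported in $(\frac12-\ell,\frac12+\ell)$, gives
$1/4\le C\ell^{-3/2}\|r_t\|$. Hence $\|r_t\|\ge c/\sqrt t$.

The tangent model has twice the decay rates found above. Its coefficients satisfy
$|\alpha_k|\le\sqrt2$ for every target in the stated class, so its error is $O(t^{-3/4})$.
\hfill$\square$

\end{document}
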